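# Lossy Codes in Time Series Testing: A Sharp Distortion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryabko and Astola turned lossless codes into tests for stationary ergodic sources. We ask whether the code has to be lossless. A lossy code, charged for its errors as if they were noise of level $\theta$, gives tests of fit and of Markov order whose Type I error is at most $\alpha$ for any code. Let the null be a finite-alphabet Markov source with positive transition probabilities, let the distortion be Hamming's, and let $D_c$ be Gray's critical distortion. If $\theta<D_c$, every universal lossy code of the matching slope makes the test of fit consistent against all stationary ergodic alternatives. If $\theta>D_c$, then for every $k$ some ergodic alternative has the $k$-letter marginals of the null and is at least as costly to compress, and the test fails for every code. We deduce that such a source of order $m$ is the unique hardest one to compress at a distortion $D<D_c$ among the sources with its $(2m+1)$-letter marginals, whereas for $D>D_c$ no finite number of marginals singles it out. For Gaussian autoregressive nulls, squared error and alternatives of finite variance, the threshold is the minimum of the spectral density.

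**Keywords:** hypothesis testing, lossy compression, universal coding, rate-distortion function, Shannon lower bound, stationary ergodic source.

## 1 Introduction

Compressibility is statistical evidence. Ryabko and Astola [13] reject a hypothesis when a code shortens the sample by $\log(1/\alpha)$ bits more than the hypothesis allows. The Type I error is at most $\alpha$ for every lossless code, and for a Markov null the test is consistent if the code is universal. For real-valued data they use a sequence of partitions and restrict themselves to i.i.d. sources. See [12] for later developments and [14] for consistent tests that do not use codes.

Sound, images and measurements, however, are usually compressed with loss. This paper determines how much distortion a code may introduce before it stops exposing every alternative.

### 1.1 The main idea

Suppose the null hypothesis is that $x=x_1\dots x_t$ consists of fair coin tosses, and that a code $\varphi$ reproduces $x$ with at most $Dt$ errors, $0<D<1/2$. The errors can be described in $tH_D$ bits, where $H_D$ is the binary entropy of $D$. So we reject if
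$$|\varphi(x)|<t(1-H_D)-\log(1/\alpha).$$
Here and below, logarithms are binary. Kraft's inequality bounds the Type I error by $\alpha$.

The power is less clear. Even for the best lossy code, the two-part description takes $R_\tau(D)+H_D$ bits per letter, where $R_\tau$ is the rate-distortion function of the source $\tau$. This can be far above the entropy, so the consistency theorem of [13] does not apply. Nevertheless, if $\varphi$ attains $R_\tau(D)$, the test detects every stationary ergodic alternative, for every $D<1/2$. For $D=0.45$ such a code spends less than $0.008$ bits per letter. For other null hypotheses the admissible distortion is limited, and we find the limit.

### 1.2 The problems considered

We treat two problems from [13]. In *goodness-of-fit testing* the null says that the source is a given $\pi$. In *testing of serial independence* it says that the source is Markov of order at most $m$. In both, the alternative consists of all other stationary ergodic sources.

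### 1.3 Main results

The threshold is the critical distortion $D_c$ of Gray [5, 6], up to which the Shannon lower bound is exact. Let the null be a Markov source with positive transition probabilities on a finite alphabet.

- Below $D_c$, universal lossy codes give a consistent test of fit. Against Markov alternatives close enough to the null, the statistic grows as fast as it does with a universal lossless code (Theorem 1). Theorem 2 gives the corresponding test of Markov order.
- Above $D_c$ the test fails, and continuous corrections computed from the frequencies of short words do not repair it (Theorem 3 and its corollary). This is the hardest part. As far as we know, no formula for $R_\pi(D)$ is available in this range even for the binary symmetric chain (see [8]), and the proof does without one.
- The same threshold governs a rate-distortion analogue of the maximum entropy property of Markov sources (Theorem 4).

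Theorem 5 treats Gaussian autoregressions.

The closest statistical work known to us is that of Harremoës [7]. He smooths the empirical distribution of an i.i.d. sample with a rate-distortion test channel and does not use code lengths. Our Type I bound is the argument of [13] applied to a two-part code; for related lossy forms of Kraft's inequality see [10]. Theorem 4 is related to Burg's theorem [2] and to Sakrison's work on the hardest source in a class [15]. For $m=0$, the non-strict form of its inequality is classical [18].

### 1.4 Outline

Section 2 contains definitions and two lemmas. Sections 3 and 4 treat finite and real alphabets, and Section 5 concludes. Appendix 1 describes a universal lossy code, and Appendix 2 contains the proofs.

## 2 Definitions and Auxiliary Results

### 2.1 Sources, noise and the critical distortion

Until Section 4, the alphabet $A$ has $s\ge2$ letters and $d(x,y)$ is the Hamming distance. Let $M_m(A)$ be the set of stationary ergodic Markov sources of order at most $m$. A source is *positive* if every word has positive probability. We write $h(\tau)$ for the entropy rate. For positive $\pi\in M_m(A)$ and stationary $\tau$, put
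$$h(\tau,\pi)=-\sum_{v\in A^m,\ a\in A}\tau(va)\log\pi(a|v).$$
If $\tau$ is ergodic, then $-t^{-1}\log\pi(x_1\dots x_t)\to h(\tau,\pi)$ with $\tau$-probability 1.

For $0<\theta<1-1/s$, let $W_\theta$ be the memoryless channel that keeps a letter with probability $1-\theta$ and otherwise replaces it by a uniformly chosen other letter. Let $H_\theta$ be the entropy of this noise, and let $\lambda_\theta=dH_\theta/d\theta$. The function $H_\theta$ is strictly concave, $\lambda_\theta$ runs over $(0,\infty)$, and
$$-\log W_\theta(x|y)=tH_\theta+\lambda_\theta\,(d(x,y)-t\theta),\qquad x,y\in A^t. \tag{1}$$
The matrix $W_\theta$ is symmetric and invertible. If $\theta<\theta'$, then $W_{\theta'}=W_\delta W_\theta$ for some $\delta>0$.

A distribution on $A^t$ is *$\theta$-noisy* if it equals $QW_\theta(x)=\sum_yQ(y)W_\theta(x|y)$ for some distribution $Q$. A source $\pi$ is $\theta$-noisy if all its finite marginals are. Equivalently, $\sum_x\pi(x)W_\theta^{-1}(x,y)\ge0$ for every word $y$. This condition is closed in $\theta$ and is inherited by smaller $\theta$. It therefore holds exactly for $\theta\le D_c(\pi)$, which defines the *critical distortion* $D_c(\pi)\in[0,1-1/s]$.

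For an i.i.d. source, $D_c=(s-1)\min_a\pi(a)$. For the binary symmetric chain with flip probability $q\le1/2$, Gray [5] found $D_c=\frac12\big(1-\sqrt{1-q^2/(1-q)^2}\big)$.

For a distribution $P$ on $A^t$ put
$$L_\theta(P)=\inf_Q E_P[-\log QW_\theta(X)]=\inf\big\{I(X;Y)-E\log W_\theta(X|Y)\big\}. \tag{2}$$
The second infimum is over joint laws with $X\sim P$, and the equality is the standard variational formula of rate-distortion theory [1]. For a stationary source $\tau$ with marginals $\tau^t$, subadditivity gives $L_\theta(\tau):=\lim_t L_\theta(\tau^t)/t=\inf_tL_\theta(\tau^t)/t$. By (1) and (2),
$$L_\theta(\tau)=H_\theta+\inf_{D}\big\{R_\tau(D)+\lambda_\theta(D-\theta)\big\}, \tag{3}$$
where $R_\tau$ is the rate-distortion function, which is convex and nonincreasing.

**Lemma 1.** *i) $L_\theta(P)$ is nonnegative, continuous and concave in $P$. It is additive over independent blocks and does not increase when coordinates are deleted.*

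*ii) If $f>0$ and $\sum_xf(x)W_\theta(x|y)\le C$ for all $y$, then*
$$L_\theta(P)\ge H(P)+E_P\log f(X)-\log C,$$
*where $H(P)$ is the entropy of $P$.*

Taking $f=1$ gives $L_\theta(\tau)\ge h(\tau)$. With (3), this gives the Shannon lower bound $R_\tau(D)\ge h(\tau)-H_D$.

**Lemma 2.** *i) Let $\theta<\theta'$ and $k\ge1$. There is $\varepsilon>0$, independent of $t$, with the following property. If $P$ is a $\theta'$-noisy distribution on $A^t$, and each $u_i$ depends only on $x_{i-k},\dots,x_i$ and satisfies $|u_i|\le\varepsilon$, then $P(x)\prod_i(1+u_i(x))$ is $\theta$-noisy whenever it is a distribution.*

*ii) Every positive Markov source has $D_c>0$.*

Part ii) is essentially due to Gray [6].

### 2.2 Lossy codes

For each $t$, a *lossy code* $\varphi$ maps $x\in A^t$ to a word $\varphi(x)$ in a prefix-free binary set. A decoder maps that word to a reproduction $\hat x\in A^t$. No accuracy is required. Having fixed $\theta$, define the *cost*
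$$J_\varphi(x)=|\varphi(x)|-\log W_\theta(x|\hat x).$$
By (1), this is the length plus $\lambda_\theta$ times the distortion, up to a term that depends only on $t$. By Kraft's inequality there is a distribution $Q$ on reproductions with
$$2^{-J_\varphi(x)}\le QW_\theta(x)\quad\text{for all }x\in A^t. \tag{4}$$
In particular, $E_PJ_\varphi\ge L_\theta(P)$.

We call $\varphi$ *$\theta$-universal* if, for every stationary ergodic $\tau$,
$$\limsup_{t\to\infty}J_\varphi(x_1\dots x_t)/t\le L_\theta(\tau)\quad\text{with probability 1}. \tag{5}$$
These are the fixed-slope universal codes of Yang, Zhang and Berger [19].

## 3 Tests for a Finite Alphabet

### 3.1 Goodness-of-fit testing

*The test $T^{id}_{\varphi,\theta}$ rejects the hypothesis that the source is $\pi$ if*
$$-\log\pi(x)-J_\varphi(x)>\log(1/\alpha). \tag{6}$$

**Theorem 1.** *i) For every $\pi$, every $\theta$ and every lossy code, the Type I error is at most $\alpha$.*

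*ii) Let $\pi\in M_m(A)$ be positive, let $\theta<D_c(\pi)$, and let $\varphi$ be $\theta$-universal. Under any stationary ergodic $\tau\ne\pi$, the left side of (6) divided by $t$ has a positive lower limit with probability 1. Hence the Type II error tends to 0.*

*iii) Under the same assumptions, for each $k\ge m$ there is $\varepsilon>0$ such that this lower limit is at least $h(\tau,\pi)-h(\tau)$ whenever $\tau\in M_k(A)$ and $|\tau(a|v)/\pi(a|v)-1|\le\varepsilon$ for all $v\in A^k$, $a\in A$.*

The value $h(\tau,\pi)-h(\tau)$ is exactly the growth rate obtained with a universal lossless code. So against sufficiently weak dependence of a given order, nothing is lost to first order.

### 3.2 Testing of serial independence

Let $h_m^*(x)$ be the empirical conditional entropy of order $m$, as in [13]. *The test $T^{SI}_{\varphi,\theta}$ rejects the hypothesis that the source is in $M_m(A)$ if*
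$$(t-m)h_m^*(x)-J_\varphi(x)>\log(1/\alpha). \tag{7}$$
Write $\tau^{[m]}$ for the Markov source of order $m$ that agrees with $\tau$ on words of length $m+1$.

**Theorem 2.** *i) For every $\theta$ and every lossy code, the Type I error is at most $\alpha$.*

*ii) If $\varphi$ is $\theta$-universal, the Type II error tends to 0 for every stationary ergodic $\tau\notin M_m(A)$ such that $\tau^{[m]}$ is positive and $\theta<D_c(\tau^{[m]})$.*

For example, any dependence in a stationary ergodic bit sequence is detected as long as both letters have probability greater than $\theta$.

### 3.3 Beyond the critical distortion

**Theorem 3.** *Let $\pi\in M_m(A)$ be positive, let $D_c(\pi)<\theta<1-1/s$, and let $k>m$. There is a stationary ergodic source $\tau\ne\pi$ that agrees with $\pi$ on all words of length $k$ and satisfies*
$$L_\theta(\tau)\ge L_\theta(\pi)>h(\pi).$$

One might suspect that the threshold in (6) is merely badly chosen when $\theta>D_c$. Part ii) below shows that other thresholds do no better. Let $\hat z(x)$ be the empirical distribution of the $k$-letter subwords of $x$.

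**Corollary.** *Let $\pi,\theta,k,\tau$ be as in Theorem 3.*

*i) For every lossy code, the power of the tests (6) and (7) against $\tau$ tends to 0.*

*ii) Let $c$ be a continuous function and $b_t=o(t)$. Suppose that the test which rejects when $J_\varphi(x)<t\,c(\hat z(x))+b_t$ has Type I error at most $\alpha<1$ under $\pi$ for every lossy code. Then for some $\theta$-universal code its power against $\tau$ tends to 0.*

### 3.4 Codes with a fixed distortion

There are also codes that make at most $Dt$ errors and whose length per letter tends to $R_\tau(D)$ for every stationary ergodic $\tau$ [11]. No code with that accuracy does better [9]. The next theorem describes what the length of such a code reveals.

**Theorem 4.** *Let $\pi\in M_m(A)$ be positive and $0<D<1-1/s$.*

*i) If $D<D_c(\pi)$, then $R_\tau(D)<R_\pi(D)$ for every stationary $\tau\ne\pi$ that agrees with $\pi$ on words of length $2m+1$. If $\pi$ is the uniform i.i.d. source, no agreement is needed.*

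*ii) If $D>D_c(\pi)$, then for every $k$ there is a stationary ergodic $\tau\ne\pi$ that agrees with $\pi$ on words of length $k$ and has $R_\tau(D)\ge R_\pi(D)$.*

The last sentence of i) proves the claim made in Section 1.1.

## 4 Infinite Alphabet

Now let $A=\mathbb R$, let $d$ be the sum of squared errors, and consider only sources of finite variance. For $\theta>0$, let $W_\theta$ add independent Gaussian noise of variance $\theta$, and let $H_\theta$ be its differential entropy. Formulas (1)–(5) carry over, with densities in place of probabilities and with measurable encoders.

Let $\pi$ be the stationary Gaussian autoregression
$$X_i=a_1X_{i-1}+\dots+a_mX_{i-m}+Z_i,$$
where the $Z_i$ are independent $N(0,\sigma^2)$, $\sigma>0$, and $1-\sum a_jz^j$ has no zeros in $|z|\le1$. Its spectral density is $S(\omega)=\sigma^2|1-\sum a_je^{ij\omega}|^{-2}$. We use the test (6), where $\pi(x)$ is now the density.

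**Theorem 5.** *i) For every $\theta$ and every lossy code, the Type I error is at most $\alpha$.*

*ii) If $\theta<\min S$ and $\varphi$ is $\theta$-universal, the Type II error tends to 0 for every stationary ergodic $\tau\ne\pi$ of finite variance.*

*iii) If $\theta>\min S$, then for every $k$ there is a stationary ergodic Gaussian $\tau\ne\pi$ with the same law of $k$ consecutive letters and with $L_\theta(\tau)=L_\theta(\pi)$.*

In ii) a single noise level replaces the sequence of partitions. The alternative may have arbitrary memory and need not have densities.

## 5 Conclusion

For the nulls considered here, the tests of [13] do not need lossless codes. Universal lossy codes suffice throughout the interior of the range where the Shannon lower bound is exact. Beyond that range, some alternatives are at least as costly to compress as the null itself.

We have not treated the boundary $\theta=D_c$ or nulls of infinite memory. The negative results concern the cost and the length of the code, not procedures that inspect the reproduction. A practical lossy archiver need not be universal, and then we guarantee only the Type I bound.

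## Appendix 1. A Universal Lossy Code

The following variant of the construction in [19] works for both alphabets. Enumerate all finite codebooks $\mathcal B\subset A^n$, $n\ge1$, with rational coordinates if $A=\mathbb R$. A description of $x$ consists of three parts:

- a self-delimiting number of a codebook;
- a phase $j\in\{0,\dots,n-1\}$;
- the indices of one codeword for each complete $n$-block of $x_{j+1}\dots x_t$.

The remaining letters are reproduced by a fixed letter. Let $\varphi_0$ choose a description of least cost.

**Claim.** *i) The code $\varphi_0$ is $\theta$-universal.*

*ii) If $A$ is finite, then $\tau\{J_\varphi\le t(L_\theta(\tau)-\varepsilon)\}\to0$ for every lossy code $\varphi$, every stationary ergodic $\tau$ and every $\varepsilon>0$.*

*Proof.* i) Fix $D,\varepsilon>0$. The source coding theorem for ergodic sources [1, 4] gives a codebook of rate at most $R_\tau(D)+\varepsilon$ and mean distortion at most $D+\varepsilon$ per letter. Its coordinates may be taken rational. By the ergodic theorem, the total distortion averaged over the $n$ phases is at most $t(D+\varepsilon)+o(t)$ with probability 1. The same is then true for the best phase. Now (1) and (3) give (5).

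ii) The code that spends one bit to choose the cheaper of $\varphi$ and $\varphi_0$ has cost $J'=\min(J_\varphi,J_{\varphi_0})+1$. The variables $J'/t$ are bounded and satisfy (5). By (4), their means are at least $L_\theta(\tau)$. Hence they converge to $L_\theta(\tau)$ in probability. ∎

## Appendix 2. Proofs

When $\theta$ is fixed we write $W$ and $L$ for $W_\theta$ and $L_\theta$. When a word is cut into blocks, $x^{(i)}$ denotes the $i$-th block.

**Proof of Lemma 1.** i) By (2), $L$ is an infimum of nonnegative linear functions of $P$, whose coefficients are bounded for fixed $t$. A marginal of $QW$ has the same form and is pointwise at least as large, which gives monotonicity. For independent blocks, product measures $Q$ give one half of additivity. The other half follows from (2) and the inequality $I(X,X';Y,Y')\ge I(X;Y)+I(X';Y')$ for independent $X,X'$.

ii) For any $Q$, Jensen's inequality gives $E_P\log(f\cdot QW/P)\le\log\sum_xf(x)QW(x)\le\log C$. ∎

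**Proof of Lemma 2.** We use an induction familiar from cluster expansions [3]. Let $\sigma=\sigma_1\times\dots\times\sigma_t$ be a product of signed measures on $A$, each of total mass 1. Let $u_i$ depend only on $x_{i-k},\dots,x_i$. Call $i_1>\dots>i_j$ a *chain* if successive differences are at most $k$. Suppose that every chain satisfies
$$\Big|\int u_{i_1}\cdots u_{i_j}\,d\sigma\Big|\le(3k2^k)^{-j}. \tag{8}$$
Put $Z_n=\int\prod_{i\le n}(1+u_i)\,d\sigma$, with $Z_n=1$ for $n\le0$. We show by induction that $Z_n\ge Z_{n-1}/2>0$.

Expand the product, and group the terms containing $u_n$ by their maximal chain starting at $n$. The other factors of such a term have indices at most $i_j-k-1$, so they depend on different coordinates. Hence
$$Z_n-Z_{n-1}=\sum_{\text{chains with }i_1=n}Z_{i_j-k-1}\int u_{i_1}\cdots u_{i_j}\,d\sigma .$$
There are at most $k^{j-1}$ such chains of length $j$, and by induction $0<Z_{i_j-k-1}\le2^{jk}Z_{n-1}$. So $|Z_n-Z_{n-1}|\le Z_{n-1}\sum_{j\ge1}3^{-j}=Z_{n-1}/2$, which completes the induction.

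i) By linearity it suffices to show, for all words $z$ and $y$, that
$$\sum_xW_{\theta'}(x|z)\,W^{-1}(x,y)\prod_i(1+u_i(x))>0 .$$
Put $\sigma_i(a)=W_{\theta'}(a|z_i)W^{-1}(a,y_i)/W_\delta(y_i|z_i)$, where $W_{\theta'}=W_\delta W$. These measures have mass 1, and their total variation is bounded by a constant $C\ge1$. A chain of length $j$ involves at most $j(k+1)$ coordinates, so its integral is at most $(\varepsilon C^{k+1})^j$ in absolute value. Thus (8) holds for small $\varepsilon$. The sum in question is $W_\delta(y|z)Z_t>0$.

ii) Let $\pi$ have order at most $k$, where $k\ge1$. Fix $y$ and put $\sigma_i=W^{-1}(\cdot,y_i)$. Let $1+u_i(x)$ be the ratio of $\pi(x_i|x_1\dots x_{i-1})$ to $\pi(y_i|y_1\dots y_{i-1})$. Then $|u_i|\le C$ for a constant $C$, and $\pi(y)Z_t=\sum_x\pi(x)W^{-1}(x,y)$.

The product along a chain of length $j$ vanishes unless $x$ and $y$ differ in at least $j/(k+1)$ of its coordinates. For small $\theta$ we have $|\sigma_i(y_i)|\le2$, and the variation of $\sigma_i$ outside $y_i$ is at most some $\beta\le1$ that tends to 0 with $\theta$. The integral is therefore at most $(C4^{k+1}\beta^{1/(k+1)})^j$ in absolute value, and (8) holds for small $\theta$. ∎

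**Proof of Theorem 1.** i) On the critical set, $\pi(x)\le\alpha2^{-J_\varphi(x)}$. Sum this inequality and use (4).

ii) By (5), it is enough to prove that
$$L(\tau)<h(\tau,\pi)\quad\text{for every stationary }\tau\ne\pi. \tag{9}$$
For some $k\ge\max(m,1)$,
$$\Delta=\sum_{v\in A^k,\ a\in A}\tau(va)\log\frac{\tau(a|v)}{\pi(a|v)}>0 .$$
Otherwise $\tau$ would be a stationary chain with the transition probabilities of $\pi$, and so would equal $\pi$. Where $\tau(v)=0$, define $\tau(\cdot|v)=\pi(\cdot|v)$.

Let $P$ generate the first $k$ letters according to $\pi$, and the others with probabilities $(1-\eta)\pi(a|v)+\eta\tau(a|v)$. Then $P=\pi\prod_i(1+u_i)$, where $u_i=\eta(\tau(a|v)/\pi(a|v)-1)$ for $i>k$ and $va=x_{i-k}\dots x_i$, and $u_i=0$ for $i\le k$. Choose $\theta'\in(\theta,D_c)$. By Lemma 2, there is $\eta>0$ such that $P$ is $\theta$-noisy for all $t$. Hence $L(\tau^t)\le E_\tau[-\log P(X)]$. Since $\log(1-\eta+\eta r)\ge\eta\log r$, we obtain $L(\tau)\le h(\tau,\pi)-\eta\Delta$.

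iii) Here Lemma 2 allows $\eta=1$, which gives $L(\tau)\le h(\tau)$. ∎

**Proof of Theorem 2.** Every $\pi\in M_m(A)$ satisfies $-\log\pi(x)\ge(t-m)h_m^*(x)$, by the Lemma of [13]. So (7) implies (6), which proves i). Under $\tau$ we have $h_m^*\to h(\tau,\tau^{[m]})$ with probability 1. Thus ii) follows from (5) and from (9) with $\pi=\tau^{[m]}$. ∎

**Proof of Theorem 3.** Increasing $m$ and $k$ if necessary, assume that $k=m+1$ and $m\ge1$. For a word $w$ put $v_w(x)=W^{-1}(x,w)$, so that
$$\sum_xv_w(x)W(x|y)=\mathbf 1\{y=w\}. \tag{10}$$

Since $\pi$ is not $\theta$-noisy, $E_\pi v_w<0$ for some $w$. For small $\varepsilon>0$, the function $f=\prod_i(1-\varepsilon v_w(x^{(i)}))$, taken over blocks of length $|w|$, satisfies Lemma 1 ii) with $C=1$. Hence
$$L(\pi)\ge h(\pi)+|w|^{-1}E_\pi\log(1-\varepsilon v_w)>h(\pi).$$

Now suppose that the required source $\tau$ does not exist. Steps 1–3 show that $\pi$ then has a dual certificate with finite memory. Step 4 finds a word on which this certificate is slack, and Steps 5 and 6 use that word to construct $\tau$ after all.

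For a function $g$ on $A^{m+1}$, let $g[x]$ be the sum of $g$ over all $(m+1)$-letter subwords of $x$. Then $|g[xx']-g[x]-g[x']|\le m\|g\|_\infty$.

We will use the following observation twice. Let a process be stationary and ergodic under the shift by $N$, and let $P_j$ be the law of its first $jN$ letters. Shifting it by a uniformly random phase gives a stationary ergodic source $\tau$. For every phase, $t$ consecutive letters contain $\lfloor t/N\rfloor-1$ complete periods. So by Lemma 1 i),
$$L(\tau)\ge\limsup_j L(P_j)/(jN). \tag{11}$$

*Step 1. A Lagrange multiplier.* Let $\mathcal Z$ be the set of $(m+1)$-letter marginals of stationary sources. It consists of the distributions on $A^{m+1}$ whose two $m$-letter marginals coincide. Let $\mathcal V$ be the linear space parallel to $\mathcal Z$. The marginal $z_\pi$ of $\pi$ is positive, so $\mathcal Z$ contains a ball of $z_\pi+\mathcal V$ with centre $z_\pi$ and some radius $r_0>0$.

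Fix a letter $a$. Given a distribution $P$ on $A^n$, $n>m$, concatenate independent $P$-blocks, each followed by $m$ copies of $a$. Randomize the phase over the period $N=n+m$. The resulting source $\tau_P$ is stationary and ergodic. It is not positive, so it differs from $\pi$. By (11) and Lemma 1, $L(\tau_P)\ge L(P)/N$.

No subword of length $m+1$ meets two blocks. Hence the marginal $z(P)\in\mathcal Z$ of $\tau_P$ is linear in $P$, and
$$\big|N\langle g,z(P)\rangle-E_Pg[X]\big|\le2m\|g\|_\infty .$$
By our supposition, $z(P)=z_\pi$ implies $L(P)/N<L(\pi)$. Apply the minimax theorem [16] with $P$ in the compact simplex and $g\in\mathcal V$. It gives $g_n\in\mathcal V$ such that
$$L(P)/N-\langle g_n,z(P)-z_\pi\rangle\le L(\pi)\quad\text{for all }P. \tag{12}$$

If $g_n\neq0$, take for $P$ the $n$-letter marginal of a stationary source whose $(m+1)$-letter marginal is $z_\pi-r_0g_n/\|g_n\|_2$. Since $L(P)\ge0$, we get $(r_0-4m/N)\|g_n\|_2\le L(\pi)$. So the sequence $g_n$ is bounded. Let $g$ be a limit point, and define
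$$\ell=g-\langle g,z_\pi\rangle+L(\pi),\qquad \mu_n=\max_P\big(L(P)-E_P\ell[X]\big),$$
the maximum being over distributions on $A^n$. Then $\langle\ell,z_\pi\rangle=L(\pi)$, and (12) gives $\liminf\mu_n/n\le0$.

*Step 2. A uniform bound.* Put $c=m\|\ell\|_\infty$. Taking product distributions gives $\mu_{n+n'}\ge\mu_n+\mu_{n'}-c$. Thus $\mu_n-c$ is superadditive, and Fekete's lemma gives $\mu_n\le c$ for all $n$. Apply the minimax theorem to $E_P[-\log QW(X)-\ell[X]]$. It gives distributions $Q_n$ with
$$Q_nW(x)\ge2^{-c-\ell[x]}\quad\text{for all }x\in A^n. \tag{13}$$

*Step 3. The dual certificate.* Fix $y\in A^n$ and $\eta\in(0,1)$, and define a distribution $Q$ on $A^{jn}$ as follows. Mark each of the $j$ blocks independently with probability $\eta$. Write $y$ in the marked blocks. Fill each maximal unmarked stretch independently, using the distribution from (13) of the appropriate length.

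With $r$ marks there are at most $r+1$ stretches and at most $2r$ cuts. Summing over the markings therefore gives
$$QW(x)\ge2^{-c-\ell[x]}\prod_{i=1}^j\big(1-\eta+\eta G(x^{(i)})\big),\qquad G(x)=2^{-3c+\ell[x]}\,W(x|y).$$
Take logarithms, average over $\pi$ and let $j\to\infty$. We obtain
$$L(\pi)\le\langle\ell,z_\pi\rangle-n^{-1}E_\pi\log(1-\eta+\eta G).$$
So the last expectation is at most 0. Letting $\eta\to0$ gives $E_\pi G\le1$.

Define
$$\gamma(va)=\ell(va)+\log\pi(a|v),\qquad f(x)=2^{\gamma[x]},\qquad F(y)=\sum_xf(x)W(x|y).$$
The ratio of $f(x)$ to $\pi(x)2^{\ell[x]}$ is bounded above and below. Hence there are constants $C_1,C_2\ge1$ such that, for all words,
$$F(y)\le C_1,\qquad F(yy')\le C_2F(y)F(y'). \tag{14}$$
Moreover,
$$\langle\gamma,z_\pi\rangle=L(\pi)-h(\pi)>0. \tag{15}$$

*Step 4. A slack word.* The Perron–Frobenius theorem, applied to the transfer matrix of $2^\gamma$, gives a number $\rho>0$ and a stationary Markov source $\nu$ with $\nu(x)\asymp\rho^{-|x|}f(x)$. Here $\asymp$ means equality up to factors that do not depend on the word. Since $W$ is symmetric, $\nu W(y)\asymp\rho^{-|y|}F(y)$. Therefore $\sum_{y\in A^n}F(y)\asymp\rho^n$, and (14) gives $\rho\le s$.

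Suppose that $\rho=s$. Then the stationary source $\nu W$ is absolutely continuous with respect to the uniform i.i.d. source. The latter is ergodic, so the two are equal. As $W$ is invertible, $\nu$ is uniform too. Then $f\asymp1$, which contradicts (15).

So $\rho<s$, and $\min_{y\in A^n}F(y)\to0$. From now on, fix a word $w$ with $F(w)\le1/(2C_1C_2^2)$.

*Step 5. Perturbing the certificate.* A *window* $B$ is an interval of $|w|$ positions, and $B^+$ is $B$ extended by $m$ positions on each side. Let $f_B$ be the product of the factors $2^\gamma$ over the $(m+1)$-letter subwords that meet $B$. Put
$$\xi_B(x)=v_w(x_B)/f_B(x),$$
a function of the letters in $B^+$.

Consider a *cell* of $N$ consecutive positions containing $B^+$. Let $\zeta=\xi_B\psi$, where $\psi$ is any function of the letters of the cell outside $B$. Let $\varepsilon$ satisfy $|\varepsilon\zeta|\le1/2$. On words made of $j$ cells, define $f'(x)=f(x)\prod_i(1+\varepsilon\zeta(x^{(i)}))$. We claim that
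$$\sum_xf'(x)W(x|y)\le C_1\quad\text{for all }y.$$

Fix the letters outside the $j$ copies of $B$. The sum over the remaining letters factorizes over the cells. By (10), the perturbation does not change the factor of a cell in which $y_B\ne w$. In any other cell it multiplies the factor by at most 2. If $y_B=w$ in $r$ cells, the whole sum is therefore at most $2^rF(y)$. Cutting $y$ at these $r$ occurrences of $w$ and using (14), we get
$$2^rF(y)\le2^rC_2^{2r}C_1^{r+1}F(w)^r\le C_1 ,$$
as claimed. By Lemma 1 ii), every distribution $P$ on $A^{jN}$ satisfies
$$L(P)\ge H(P)+E_P\gamma[X]+\sum_{i=1}^jE_P\log\big(1+\varepsilon\zeta(X^{(i)})\big)-\log C_1. \tag{16}$$

Take $P=\pi^{jN}$, let $j\to\infty$ and use (15). This gives $E_\pi\log(1+\varepsilon\zeta)\le0$ for small $\varepsilon$ of either sign, so $E_\pi\xi_B\psi=0$. Since $\psi$ is arbitrary and $\pi$ is Markov of order $m$,
$$E_\pi[\xi_B\mid\text{the letters outside }B]=0. \tag{17}$$

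*Step 6. The alternative.* Let a cell consist of two adjacent extended windows $B_1^+$ and $B_2^+$, and take $\zeta=\xi_{B_1}\xi_{B_2}$. This function has the form allowed in Step 5 and is not identically zero. For a small $\varepsilon\neq0$ put
$$P_j(x)=\pi(x)\prod_{i=1}^j\big(1+\varepsilon\zeta(x^{(i)})\big),\qquad x\in A^{jN}.$$
By (17), summing $P_j$ over its first or its last cell gives $P_{j-1}$. So the $P_j$ are the marginals of a stationary Markov chain of cells with positive transition probabilities. Let $\tau$ be this process with a uniformly random phase. It is stationary and ergodic.

The chain of cells differs from $\pi$. Since $\pi$ is ergodic under the shift by $N$, it is not a nontrivial mixture of measures invariant under that shift. Hence $\tau\ne\pi$.

Any $m+1$ consecutive positions miss at least one of the two windows of each cell. Averaging over that window and using (17) removes the cell's factor. So every such group of letters has the law $z_\pi$ under $P_j$, and $\tau$ agrees with $\pi$ on words of length $m+1$.

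Finally, apply (16) to $P_j$. Its entropy is $-E\log\pi(X)-\sum_iE\log(1+\varepsilon\zeta(X^{(i)}))$, so the perturbation terms cancel:
$$L(P_j)\ge E\big[\gamma[X]-\log\pi(X)\big]-\log C_1=jN\langle\ell,z_\pi\rangle-O(1).$$
By (11), $L(\tau)\ge\langle\ell,z_\pi\rangle=L(\pi)$. This contradicts the supposition. ∎

**Proof of the Corollary.** i) Under $\tau$, both $-t^{-1}\log\pi(x)$ and $h_m^*(x)$ tend to $h(\pi)$, which is less than $L(\tau)$. Apply part ii) of the Claim.

ii) Let $z_\pi$ be the $k$-letter marginal of $\pi$. If $c(z_\pi)>L(\pi)$, the test with the code $\varphi_0$ would reject $\pi$ with probability tending to 1. So $c(z_\pi)\le L(\pi)\le L(\tau)$. Under $\tau$ we have $\hat z(x)\to z_\pi$. By the Claim, there are integers $e_t\ge0$ with $e_t=o(t)$ such that
$$\tau\{J_{\varphi_0}(x)+e_t<t\,c(\hat z(x))+b_t\}\to0 .$$
Append $e_t$ zeros to every codeword of $\varphi_0$. The new code is still $\theta$-universal, and its power against $\tau$ tends to 0. ∎

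**Proof of Theorem 4.** i) Let $\theta<D_c$. Write $\pi^t=QW_\theta$, and let $V(y|x)=Q(y)W_\theta(x|y)/\pi(x)$ be the posterior channel. As in [17], inverting the noise at position $i$ gives
$$V(Y_i=b\,|\,x)=W_\theta(x_i|b)\sum_aW_\theta^{-1}(a,b)\,\frac{\pi(x_1\dots x_{i-1}\,a\,x_{i+1}\dots x_t)}{\pi(x)} .$$
This depends only on $x_{i-m},\dots,x_{i+m}$. So if $X\sim\tau$ is passed through $V$, then $\Pr(Y_i\ne X_i)=\theta$, just as under $\pi$. Using (1),
$$I(X;Y)\le E\log\frac{V(Y|X)}{Q(Y)}=E\log\frac{W_\theta(X|Y)}{\pi(X)}=t\,(h(\pi)-H_\theta)+O(1).$$
Thus $R_\tau(\theta)\le h(\pi)-H_\theta$ for all $\theta<D_c$. For uniform $\pi$ we have $V=W_\theta$, and this computation holds for every $\tau$. For $\tau=\pi$, the Shannon lower bound turns the inequality into an equality.

Suppose that equality holds at $\theta=D$ for some $\tau\ne\pi$. A supporting line of $R_\tau$ at $D$ then touches the smooth curve $h(\pi)-H_\theta$ from below, so its slope is $-\lambda_D$. By (3),
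$$L_D(\tau)=R_\tau(D)+H_D=h(\pi)=h(\tau,\pi),$$
which contradicts (9).

ii) We may assume $k>m$. If $R_\pi(D)=0$, take any other positive Markov source of order $k$ with the same $k$-letter marginal. Such sources exist because the stationary extensions of this marginal to $k+1$ letters form a polytope of positive dimension.

Otherwise, a supporting line of $R_\pi$ at $D$ has negative slope, say $-\lambda_\theta$, and
$$L_\theta(\pi)=R_\pi(D)+H_\theta+\lambda_\theta(D-\theta).$$
If $\theta\le D_c$, the left side equals $h(\pi)$. The Shannon lower bound then gives $H_D\ge H_\theta+\lambda_\theta(D-\theta)$. Strict concavity forces $D=\theta\le D_c$, which is false. So $\theta>D_c$. For the source $\tau$ of Theorem 3, formula (3) gives
$$R_\tau(D)\ge L_\theta(\tau)-H_\theta-\lambda_\theta(D-\theta)\ge R_\pi(D).\qquad∎$$

**Proof of Theorem 5.** Part i) is proved as in Theorem 1, with integrals in place of sums.

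ii) Under $\tau$, the variable $-t^{-1}\log\pi(x)$ converges almost surely and in mean to a finite constant $h(\tau,\pi)$. It again suffices to prove (9).

For $k\ge m$ and real $\omega_0,\dots,\omega_k$, let $u(x_1,\dots,x_{k+1})$ be the real or the imaginary part of
$$e^{i(\omega_1x_1+\dots+\omega_kx_k)}\big(e^{i\omega_0z}-e^{-\omega_0^2\sigma^2/2}\big),\qquad z=x_{k+1}-\sum_{j=1}^ma_jx_{k+1-j}.$$
If $E_\tau u=0$ for all such $u$, then under $\tau$ the residual $z$ is $N(0,\sigma^2)$ and independent of the past. In that case $\tau=\pi$. So, changing the sign if necessary, we may fix $u$ with $E_\tau u>0$.

Cut a word into blocks of length $k+1$, and put
$$P(x)=\pi(x)\prod_i\big(1+\varepsilon u(x^{(i)})\big).$$
Under $\pi$, each $u(X^{(i)})$ has mean zero given the earlier blocks. So $P$ is a probability density for small $\varepsilon$. We show that it is $\theta$-noisy.

Choose $\theta'\in(\theta,\min S)$. The eigenvalues of the covariance matrix of $\pi^t$ are at least $\min S$. So under $\pi$ we can write $Y=U+N'$ and $X=Y+N$, where $U,N',N$ are independent Gaussian vectors, and $N'$ and $N$ are white with variances $\theta'-\theta$ and $\theta$. Put $\beta=1-\theta/\theta'$. Given $(U,X)$, the vector $U+(Y-U)/\beta$ equals $X$ plus white Gaussian noise of variance $\theta/\beta$. Therefore
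$$E\big[e^{|\omega|^2\theta/(2\beta)}\,e^{i\langle\omega,\,U+(Y-U)/\beta\rangle}\,\big|\,U,X\big]=e^{i\langle\omega,X\rangle}.$$
Since $u$ is a real trigonometric polynomial, there is a bounded real function $\tilde u$ with
$$E[\tilde u(U^{(i)},Y^{(i)})\mid U,X]=u(X^{(i)}).$$
These variables are conditionally independent for different blocks.

Multiply the law of $(U,Y)$ by $\prod_i(1+\varepsilon\tilde u(U^{(i)},Y^{(i)}))$, which is positive for small $\varepsilon$, and keep the channel from $Y$ to $X$. The law of $X$ becomes $P$, so $P$ is $\theta$-noisy. Hence, for small $\varepsilon>0$,
$$L(\tau)\le h(\tau,\pi)-(k+1)^{-1}E_\tau\log(1+\varepsilon u)<h(\tau,\pi).$$

iii) Consider a centred Gaussian source with a continuous positive spectral density $S_1$. By the reverse water-filling formula [1], the infimum in (3) is attained at
$$D=\int\min(S_1,\theta),\qquad R=\tfrac12\int\log^+(S_1/\theta),$$
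where the integrals are averages over frequency. Choose a continuous even function $g\not\equiv0$, supported in a compact subset of $\{S<\theta\}$ and orthogonal to $\cos j\omega$ for $0\le j<k$. For small $\varepsilon>0$, the density $S_1=S+\varepsilon g$ is positive and gives the same two integrals as $S$. It also has the same first $k$ covariances. The corresponding Gaussian source is ergodic because it has a spectral density, and it differs from $\pi$. ∎

## References

[1] T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.

[2] B. S. Choi, T. M. Cover, An information-theoretic proof of Burg's maximum entropy spectrum, Proc. IEEE 72 (1984) 1094–1096.

[3] R. L. Dobrushin, Estimates of semi-invariants for the Ising model at low temperatures, Amer. Math. Soc. Transl. Ser. 2, 177 (1996) 59–81.

[4] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[5] R. M. Gray, Information rates of autoregressive processes, IEEE Trans. Inform. Theory 16 (1970) 412–421.

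[6] R. M. Gray, Rate distortion functions for finite-state finite-alphabet Markov sources, IEEE Trans. Inform. Theory 17 (1971) 127–134.

[7] P. Harremoës, Testing goodness-of-fit via rate distortion, arXiv:0903.5426, 2009.

[8] S. Jalali, T. Weissman, New bounds on the rate-distortion function of a binary Markov source, Proc. IEEE Int. Symp. Inform. Theory, 2007.

[9] J. C. Kieffer, Sample converses in source coding theory, IEEE Trans. Inform. Theory 37 (1991) 263–268.

[10] I. Kontoyiannis, J. Zhang, Arbitrary source models and Bayesian codebooks in rate-distortion theory, IEEE Trans. Inform. Theory 48 (2002) 2276–2290.

[11] D. S. Ornstein, P. C. Shields, Universal almost sure data compression, Ann. Probab. 18 (1990) 441–452.

[12] B. Ryabko, Applications of universal source coding to statistical analysis of time series, arXiv:0809.1226, 2008.

[13] B. Ryabko, J. Astola, Universal codes as a basis for time series testing, arXiv:cs/0602084, 2006.

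[14] D. Ryabko, B. Ryabko, Nonparametric statistical inference for ergodic processes, IEEE Trans. Inform. Theory 56 (2010) 1430–1435.

[15] D. J. Sakrison, The rate distortion function for a class of sources, Information and Control 15 (1969) 165–195.

[16] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[17] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, M. J. Weinberger, Universal discrete denoising: known channel, IEEE Trans. Inform. Theory 51 (2005) 5–28.

[18] A. D. Wyner, J. Ziv, Bounds on the rate-distortion function for stationary sources with memory, IEEE Trans. Inform. Theory 17 (1971) 508–513.

[19] E.-H. Yang, Z. Zhang, T. Berger, Fixed-slope universal lossy data compression, IEEE Trans. Inform. Theory 43 (1997) 1465–1476.
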